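# RANDOM FEATURE SPECTRA FROM GRAM DETERMINANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much random matrix theory does it take to see that frozen random weights make normalization layers hard to train? The spectral density theorem of *Random Features for Normalization Layers* attributes the difficulty to a Marchenko–Pastur law for the feature matrix. We prove this law from the fact that volume equals base times height. This fact gives the mean of $\det(\mathbf I+u\mathbf M^T\mathbf M)$ exactly. After a small diagonal shift, the same induction bounds the mean of its reciprocal, and Markov's inequality controls both tails. The proof is self-contained and uses no resolvents, complex numbers, martingale inequalities, truncation, or graph counting. It gives almost sure convergence under bounded fourth moments, for every aspect ratio and for weights that need not be identically distributed.

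## 1 INTRODUCTION

Why is it hard to fit a layer by rescaling random features? Anonymous (n.d.) reduce this task to linear regression with the feature matrix $m_{(ij)k}=w^{(2)}_{ik}w^{(1)}_{kj}$. Their Theorem 2.2 identifies the limiting distribution of its singular values. We take it as the main theorem of that work: it diagnoses the ill conditioning that their later constructions remove, and it is the only one of their new theorems whose proof rests on a substantial external result.

Their argument invokes the block-independent model of Bryson et al. (2021), which does not cover this matrix. Two entries of a column are in general dependent whenever they share either $i$ or $j$, so a column does not split into independent blocks. The shortest valid route that we know combines a variance bound for tensor products (Lytova, 2018) with the resolvent proof of Yaskov (2016). This is the route we simplify.

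The resolvent method tests a column against a matrix whose trace is random and unknown. One must show that this trace concentrates, that it barely changes when a column is added, and that it nearly solves an equation. We test columns only against orthogonal projections. The trace of a projection is a dimension, so none of these three tasks arises.

### 1.1 CONTRIBUTIONS

1. We bound the mean of a Gram determinant and the mean of its reciprocal in one induction (Theorem 3.2). The bound on the reciprocal is the new step.
2. We deduce the spectral density theorem (Theorem 2.1) without citing any result on random matrices.
3. The argument also gives an exponential deviation bound with explicit constants at every finite size (Eq. (3)).

One qualification concerns the statement. Its printed version has slips in the parameters, and it is false if one of the two layer widths stays bounded. Section 2 gives the precise statement and shows that it covers every growth regime of the widths in which the claim is true.

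### 1.2 RELATED WORK

**Dependent entries** The limit law is due to Marchenko & Pastur (1967). Bai & Zhou (2008) derive it from concentration of quadratic forms, and Bryson et al. (2021) rely on their theorem. Yaskov (2016) gives a short proof for identically distributed columns under a weaker concentration hypothesis. Xie (2026) treats columns of random length, using resolvents for the limit law and log-determinants for a converse.

**Tensor product columns** Ambainis et al. (2012) treat random product states by counting moments, and Lytova (2018) treats more general factors by resolvents. Our Lemma 3.1 is a two-factor version of Lytova's Lemma 3.3 and uses the same conditioning idea.

**Random determinants** Factoring a determinant into successive distances is classical; see Tao & Vu (2006). It is also known that the expected characteristic polynomial is a Laguerre polynomial (Forrester & Gamburd, 2006; Marcus et al., 2017). The closest precedents for our method concern channel capacity. Zhang et al. (2005) bound the expected log-determinant of Gaussian channels from both sides through principal minors and convexity. Chen et al. (2013) combine expected determinants with concentration of the spectral measure. Principal minors also appear in recent work on skew-kernel matrices (Zhao, 2026). We are not aware of an earlier use of the shifted reciprocal bound to prove the Marchenko–Pastur law.

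**Coefficients and zeros** Jalowy et al. (2025) develop a general theory that recovers the distribution of real zeros from the coefficients of a polynomial. We need one explicit instance, which we prove directly with a summation identity of the Stein–Chen type (Chen, 1975).

## 2 SPECTRUM OF STANDARD RANDOM FEATURES

**Background and notation** Let $\mathbf W^{(2)}\in\mathbb R^{c_2\times c_1}$ and $\mathbf W^{(1)}\in\mathbb R^{c_1\times c_0}$, and write $p=c_0c_2$ and $n=c_1$. The $p\times n$ matrix $\mathbf M$ has entries $m_{(ij)k}=w^{(2)}_{ik}w^{(1)}_{kj}$, columns $x_1,\dots,x_n$, and Gram matrix $\mathbf G=\mathbf M^T\mathbf M$. For $\lambda>0$, put $\lambda_\pm=|1\pm\sqrt\lambda|$. The Marchenko–Pastur law is the probability measure

$$\mu_\lambda(dx)=\Big(1-\frac1\lambda\Big)_+\delta_0(dx)+\frac{\sqrt{(x-\lambda_-^2)(\lambda_+^2-x)}}{2\pi\lambda x}\,\mathbf 1_{[\lambda_-^2,\lambda_+^2]}(x)\,dx .$$

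Limits are taken along a sequence of matrices indexed by increasing values of $p$ or of $n$. Matrices of different sizes may depend on each other arbitrarily.

**Theorem 2.1** (Spectral Density)**.** *Let the weights $w^{(2)}_{ik},w^{(1)}_{kj}$ be independent and centered, with $\mathrm{Var}(m_{(ij)k})=1/(c_0c_2)$. Let every weight satisfy $\mathbb E w^4\le K(\mathbb E w^2)^2$ for a fixed $K\ge2$. Suppose that $c_0,c_2\to\infty$ and $c_1/(c_0c_2)\to\lambda\in(0,\infty)$.*

*Then, with probability one, the empirical eigenvalue distribution of $\mathbf G$ converges weakly to $\mu_\lambda$. Equivalently, the singular values of $\mathbf M$, counted as the square roots of these $n$ eigenvalues, have the limiting density*

$$\frac{1}{\lambda\pi s}\sqrt{(s^2-\lambda_-^2)(\lambda_+^2-s^2)},\qquad s\in[\lambda_-,\lambda_+],$$

*together with an atom of mass $(1-1/\lambda)_+$ at zero.*

**Relation to the printed statement** Centering and almost sure convergence appear in the source's proof. Fourth moments are measured at unit variance, as in the theorem that it cites. The printed $\lambda_+^2=1+\sqrt\lambda$ should read $\lambda_+=1+\sqrt\lambda$. The printed choice $\lambda=\max(n/p,p/n)$ agrees with ours for $n\ge p$. For $n<p$, it describes the singular values of $\sqrt{p/n}\,\mathbf M$ padded with $p-n$ zeros, and this version follows from ours by rescaling.

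**Both widths have to grow.** The source writes only $c_0c_2\to\infty$. The following example, adapted from Bryson et al. (2021, Sec. 1.7), shows that this is not enough. Fix $c_2$ and choose $\theta\in(0,1)$ with $\theta^{c_2}>\mu_\lambda(\{0\})$. Let each entry of $\mathbf W^{(2)}$ be zero with probability $\theta$, and a suitably scaled random sign otherwise. Let $\mathbf W^{(1)}$ consist of scaled random signs. The moment assumptions hold, but the columns of $\mathbf M$ vanish independently with probability $\theta^{c_2}$. By the law of large numbers, $\mathbf G$ has too many zero eigenvalues for its spectrum to converge to $\mu_\lambda$.

The same example works for fixed $c_0$, and along subsequences. Hence $c_0,c_2\to\infty$ is necessary. Theorem 2.1 places no condition on their relative speed.

## 3 GRAM DETERMINANTS

We use only the independence of the columns and the following two properties. For some $\varepsilon>0$, every $k$, and every deterministic orthogonal projection $\mathbf P$,

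$$\mathbb E\|\mathbf Px_k\|^2=\frac{\operatorname{rank}\mathbf P}{p},\qquad \mathrm{Var}\,\|\mathbf Px_k\|^2\le\varepsilon^2. \tag{1}$$

**Lemma 3.1** (Projected Features)**.** *The features of Theorem 2.1 satisfy (1) with $\varepsilon=K\sqrt{1/c_0+1/c_2}$.*

Appendix A.1 proves this by conditioning on one factor. The product structure plays no further role.

**Base times height** For $u>0$, define

$$D(u)=\det(\mathbf I+u\mathbf G),\qquad L(u)=\sum_{j=0}^{\min(n,p)}\binom nj v_ju^j,\qquad v_j=\prod_{i=0}^{j-1}\Big(1-\frac ip\Big).$$

**Theorem 3.2** (Determinant and Reciprocal)**.** *Independent columns with property (1) satisfy*

$$\mathbb E\,\frac{D(u)}{L(u)}=1,\qquad \mathbb E\,\frac{L(u)}{D(u)}\le e^{nu\varepsilon}. \tag{2}$$

*Proof Outline.* $D(u)$ is a weighted sum of squared volumes spanned by subsets of the columns. Each squared volume is a product of squared heights $h$, whose means are known by (1). A height can vanish, so $1/h$ need not be integrable. However, adding one standard deviation reverses Jensen's inequality: $\mathbb E[1/(h+\varepsilon)]\le1/\mathbb Eh$. Replacing $\mathbf G$ by $\mathbf G+\varepsilon\mathbf I$ adds at least $\varepsilon$ to every squared height and costs at most a factor $e^{nu\varepsilon}$. Appendix A.2 has the details.

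**The limit** What remains is deterministic. Let $F_\lambda(u)=\int\log(1+ux)\,\mu_\lambda(dx)$.

**Lemma 3.3** (Mean Determinant)**.** *We have $\big|\frac1n\log L(u)-F_{n/p}(u)\big|\le2\sqrt{u/n}$. Moreover, $F_\lambda(u)$ is continuous in $\lambda$.*

The proof, in Appendix A.3, compares consecutive terms of $L$. By Markov's inequality and (2), each of the events $D/L>e^{nt}$ and $L/D>e^{n(u\varepsilon+t)}$ has probability at most $e^{-nt}$. Thus, for all $u,t>0$,

$$\mathbb P\left(\Big|\frac1n\log D(u)-F_{n/p}(u)\Big|>u\varepsilon+2\sqrt{\frac un}+t\right)\le2e^{-nt}. \tag{3}$$

The quantity $\frac1n\log D(u)$ is the average of $\log(1+ux)$ over the eigenvalues of $\mathbf G$. These averages determine the limiting distribution, which gives Theorem 2.1 (Appendix A.4).

## 4 COMPARISON WITH THE RESOLVENT PROOF

Both routes need a variance bound like Lemma 3.1 and the value of one integral against $\mu_\lambda$. The other steps compare as follows.

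| Task | Yaskov (2016) | This proof |
|---|---|---|
| Add a column | Sherman–Morrison formula | Base times height |
| Control denominators | Bounds on complex resolvents | Shift by $\varepsilon$ |
| Compare traces after adding a column | Rank-one trace inequality (cited) | Not needed |
| Control fluctuations | Martingale argument (cited) | Markov's inequality |
| Find the limit | Approximate equation and selection of its complex root | Exact ratio of consecutive terms of $L$ |
| Recover the measure | Stieltjes continuity theorem (cited) | Weierstrass approximation |

The main saving is that (2) locates the log-determinant and proves its concentration at once. The resolvent proof needs a separate argument for each. Yaskov's theorem allows a weaker concentration hypothesis than (1), but Theorem 2.1 does not need that generality. It does allow columns with different distributions, which our induction handles without change.

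## 5 DISCUSSION

The spectrum of standard random features follows from one geometric fact: a new feature has squared distance close to $1-j/p$ from the span of $j$ linearly independent earlier ones. The consequence for training is the one drawn by Anonymous (n.d.). At the interpolation point $\lambda=1$, the limiting singular value density is positive throughout $(0,2)$. The ratio of the largest to the smallest nonzero singular value therefore diverges almost surely. Like the original theorem, our result assumes independent weights, so it does not cover orthogonal initializations.

## REPRODUCIBILITY STATEMENT

Appendix A, together with the derivation of (3), contains the entire proof. The references supply attribution and comparison only.

## REFERENCES

Andris Ambainis, Aram W. Harrow, and Matthew B. Hastings. Random tensor theory: Extending random matrix theory to mixtures of random product states. *Communications in Mathematical Physics*, 310, 2012.

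Anonymous. Random features for normalization layers. Manuscript under double-blind review, n.d.

Zhidong Bai and Wang Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18:425–442, 2008.

Jennifer Bryson, Roman Vershynin, and Hongkai Zhao. Marchenko–Pastur law with relaxed independence conditions. *Random Matrices: Theory and Applications*, 10(4):2150040, 2021.

Louis H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 3, 1975.

Yuxin Chen, Andrea J. Goldsmith, and Yonina C. Eldar. Backing off from infinity: Performance bounds via concentration of spectral measure for random MIMO channels. arXiv:1312.2574, 2013.

Peter J. Forrester and Alex Gamburd. Counting formulas associated with some random matrix averages. *Journal of Combinatorial Theory, Series A*, 113, 2006.

Jonas Jalowy, Zakhar Kabluchko, and Alexander Marynych. Zeros and exponential profiles of polynomials I: Limit distributions, finite free convolutions and repeated differentiation. arXiv:2504.11593, 2025.

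Anna Lytova. Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices. *Journal of Theoretical Probability*, 31, 2018. Numbering as in arXiv:1602.08613.

Vladimir A. Marchenko and Leonid A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1:457–483, 1967.

Adam W. Marcus, Daniel A. Spielman, and Nikhil Srivastava. Interlacing families III: Sharper restricted invertibility estimates. arXiv:1712.07766, 2017.

Terence Tao and Van Vu. On random ±1 matrices: Singularity and determinant. *Random Structures & Algorithms*, 28, 2006.

Xiaohui Xie. Radial Marchenko–Pastur laws: Projection characterizations and rigidity. arXiv:2609.08328, 2026.

Pavel Yaskov. A short proof of the Marchenko–Pastur theorem. *Comptes Rendus Mathématique*, 354(3):319–322, 2016.

Q. T. Zhang, X. W. Cui, and X. M. Li. Very tight capacity bounds for MIMO-correlated Rayleigh-fading channels. *IEEE Transactions on Wireless Communications*, 4, 2005.

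Guangqian Zhao. A two-spectrum deterministic equivalent for random skew-kernel matrices. arXiv:2611.23095, 2026.

## A APPENDIX

### A.1 PROOF OF LEMMA 3.1

**Statement** (Projected Features)**.** Property (1) holds with $\varepsilon^2=K^2(1/c_0+1/c_2)$.

*Proof.* Write $x_k=a\otimes b$ with $a_i=w^{(2)}_{ik}$ and $b_j=w^{(1)}_{kj}$. Since $\mathbb Ea_i^2\,\mathbb Eb_j^2=1/p$ for all $i,j$, we can move a constant from one factor to the other so that $\mathbb Ea_i^2=1/c_2$ and $\mathbb Eb_j^2=1/c_0$. Then $\mathbb Ex_kx_k^T=\mathbf I/p$, which gives the mean in (1).

The monomials $a_ia_l$ with $i\le l$ are pairwise uncorrelated. For symmetric $\mathbf A$ with operator norm $\|\mathbf A\|$, this gives

$$\mathrm{Var}(a^T\mathbf Aa)=\sum_iA_{ii}^2\,\mathrm{Var}(a_i^2)+\frac2{c_2^2}\sum_{i\ne l}A_{il}^2\le\frac{K\operatorname{tr}\mathbf A^2}{c_2^2}\le\frac{K\|\mathbf A\|^2}{c_2}.$$

The same bound holds for $b$, with $c_0$ in place of $c_2$.

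Now $h=\|\mathbf P(a\otimes b)\|^2$ lies between $0$ and $\|a\|^2\|b\|^2$. For fixed $b$, it is therefore a quadratic form in $a$ of norm at most $\|b\|^2$. Likewise, $\mathbb E[h\mid b]$ is a quadratic form in $b$ of norm at most $1$. Since $\mathbb E\|b\|^4\le K$,

$$\mathrm{Var}\,h=\mathbb E\,\mathrm{Var}(h\mid b)+\mathrm{Var}\,\mathbb E[h\mid b]\le\frac{K^2}{c_2}+\frac K{c_0}\le\varepsilon^2.\qquad\square$$

### A.2 PROOF OF THEOREM 3.2

**Statement** (Determinant and Reciprocal)**.** Independent columns with property (1) satisfy $\mathbb ED=L$ and $\mathbb E[L/D]\le e^{nu\varepsilon}$.

*Proof.* For $J\subseteq\{1,\dots,n\}$, let $V_J$ and $V_J^\varepsilon$ be the principal minors of $\mathbf G$ and $\mathbf G+\varepsilon\mathbf I$ indexed by $J$. Empty minors equal $1$. We show by induction on $|J|$ that

$$\mathbb EV_J=v_{|J|},\qquad\mathbb E\frac1{V_J^\varepsilon}\le\frac1{v_{|J|}}\qquad\text{for }|J|\le p. \tag{4}$$

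Let $|J|=j<p$ and $k\notin J$. Let $h$ be the squared distance from $x_k$ to the span of $(x_l)_{l\in J}$. The base times height formula for Gram determinants gives

$$V_{J\cup\{k\}}=h\,V_J,\qquad V^\varepsilon_{J\cup\{k\}}\ge(h+\varepsilon)\,V^\varepsilon_J .$$

For the inequality, note that $\mathbf G+\varepsilon\mathbf I$ is the Gram matrix of the vectors $(x_l,\sqrt\varepsilon e_l)\in\mathbb R^{p+n}$. In the squared distance from the $k$th vector to any combination of those in $J$, the first $p$ coordinates contribute at least $h$, and coordinate $p+k$ contributes $\varepsilon$.

Condition on $(x_l)_{l\in J}$, and write $\mathbb E_k$ for the expectation over $x_k$. By (1), $h$ has variance at most $\varepsilon^2$ and mean at least $1-j/p$. The mean equals $1-j/p$ whenever $V_J\ne0$. This proves the induction step for $\mathbb EV_J$.

For the reciprocal, put $y=h+\varepsilon\ge\varepsilon$ and $\bar y=\mathbb E_ky$. Averaging the identity

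$$\frac1y=\frac1{\bar y}-\frac{y-\bar y}{\bar y^2}+\frac{(y-\bar y)^2}{\bar y^2y}$$

gives

$$\mathbb E_k\frac1{h+\varepsilon}\le\frac{\bar y+\varepsilon}{\bar y^2}\le\frac1{\bar y-\varepsilon}=\frac1{\mathbb E_kh}\le\frac1{1-j/p}.$$

This completes the proof of (4).

All sums below run over $|J|\le p$. Larger minors of $\mathbf G$ vanish, so expansion in principal minors gives $D=\sum u^{|J|}V_J$. Hence $\mathbb ED=\sum u^{|J|}v_{|J|}=L$. By the Cauchy–Schwarz inequality,

$$L^2\le\Big(\sum u^{|J|}V_J^\varepsilon\Big)\Big(\sum u^{|J|}\frac{v_{|J|}^2}{V_J^\varepsilon}\Big).$$

The first factor is at most $\det(\mathbf I+u\mathbf G+u\varepsilon\mathbf I)\le e^{nu\varepsilon}D$, because $1+ux+u\varepsilon\le e^{u\varepsilon}(1+ux)$ for each eigenvalue $x\ge0$. By (4), the second factor has mean at most $L$. Divide by $LD$ and take expectations. $\square$

### A.3 PROOF OF LEMMA 3.3

**Statement** (Mean Determinant)**.** $\big|\frac1n\log L(u)-F_{n/p}(u)\big|\le2\sqrt{u/n}$, and $F_\lambda(u)$ is continuous in $\lambda$.

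*Proof.* Put $q=1+\lambda+1/u$. The substitution $x=1+\lambda+2\sqrt\lambda\cos\phi$ gives

$$\alpha:=uF_\lambda'(u)=\int\frac{ux}{1+ux}\,\mu_\lambda(dx)=\frac2\pi\int_0^\pi\frac{\sin^2\phi\;d\phi}{q+2\sqrt\lambda\cos\phi}=\frac{q-\sqrt{q^2-4\lambda}}{2\lambda}.$$

The last step uses polynomial division in $\cos\phi$ and $\int_0^\pi(q+c\cos\phi)^{-1}d\phi=\pi/\sqrt{q^2-c^2}$. Thus $\alpha$ is the smaller root of

$$\alpha=u(1-\alpha)(1-\lambda\alpha).$$

Comparing the two sides at $0$ and at $\min(1,1/\lambda)$ shows that $\alpha$ lies between these points. In particular $0\le F_\lambda'\le1$. Since $F_\lambda(0)=0$ and $F'_\lambda$ is continuous in $\lambda$, so is $F_\lambda$, by dominated convergence.

Now take $\lambda=n/p$. The function $g(j)=u(n-j)(1-j/p)$ decreases on $[0,\min(n,p)]$ and has the fixed point $r=n\alpha$ there. The terms $\ell_j=\binom njv_ju^j$ of $L$ satisfy

$$(j+1)\,\ell_{j+1}=g(j)\,\ell_j,$$

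where both sides vanish at $j=\min(n,p)$. Let $N$ take the value $j$ with probability $\ell_j/L$. Then $\mathbb EN=uL'/L$, and the recursion gives $\mathbb E[g(N)f(N)]=\mathbb E[Nf(N-1)]$ for every $f$.

We use the monotonicity of $g$, then $f(j)=j-r$, then $f=1$:

$$\mathbb E(N-r)^2\le\mathbb E\big[(N-g(N))(N-r)\big]=\mathbb EN=\mathbb Eg(N)\le un .$$

Hence $|\mathbb EN-r|\le\sqrt{un}$. Dividing by $un$ gives

$$\Big|\frac{L'(u)}{nL(u)}-F_\lambda'(u)\Big|\le\frac1{\sqrt{un}}.$$

Integrate from $0$, where both $\log L$ and $F_\lambda$ vanish. $\square$

### A.4 PROOF OF THEOREM 2.1

**Statement** (Spectral Density)**.** Under the assumptions of Theorem 2.1, the empirical eigenvalue distribution $\mu_{\mathbf G}$ converges weakly to $\mu_\lambda$ almost surely.

*Proof.* By Lemma 3.1, the bound (3) holds with $\varepsilon\to0$. Its right side is summable along the sequence for every $t>0$. Apply the Borel–Cantelli lemma and the continuity of $F_\lambda$ in $\lambda$. With probability one,

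$$\int\log(1+ux)\,\mu_{\mathbf G}(dx)\longrightarrow\int\log(1+ux)\,\mu_\lambda(dx)\qquad\text{for all rational }u>0. \tag{5}$$

Fix such an outcome. Let $\nu_{\mathbf G}$ and $\nu$ be the images of $\mu_{\mathbf G}$ and $\mu_\lambda$ under $y=x/(1+x)$, viewed as measures on the compact interval $[0,1]$. For $0<z<1$, the function

$$\log(1-zy)=\log\big(1+(1-z)x\big)-\log(1+x)$$

is continuous in $y\in[0,1]$. By (5), every subsequential weak limit $\rho$ of $\nu_{\mathbf G}$ therefore satisfies

$$\sum_{k\ge1}\frac{z^k}k\int y^k\,d\rho=\sum_{k\ge1}\frac{z^k}k\int y^k\,d\nu\qquad\text{for all rational }z\in(0,1).$$

The two power series must have the same coefficients. So $\rho$ and $\nu$ have the same moments, and $\rho=\nu$ by the Weierstrass approximation theorem. By compactness, $\nu_{\mathbf G}\to\nu$ weakly.

The inverse map $y\mapsto y/(1-y)$ is continuous on $[0,1)$, which has full $\nu$-measure. Hence $\mu_{\mathbf G}\to\mu_\lambda$ weakly. The substitution $x=s^2$ gives the stated law of the singular values. $\square$
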